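# On the Optimal Dimension-Free Order of Methods That Alternate Function and Jacobian Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract** The Levenberg–Marquardt (LM) method spends one function value and one Jacobian per iteration and converges quadratically. We determine the highest order that can be guaranteed in all dimensions when function and Jacobian evaluations alternate: it is $\sqrt6$ per pair of evaluations. In dimension $n\ge3$, no alternating method can guarantee an order above $\sqrt6+9\cdot6^{(3-n)/4}$, even at nonsingular zeros of entire maps. This allows arbitrary evaluation points, unlimited memory and randomization. If each Jacobian is taken at the same point as the preceding function value, the bound drops to $2+2^{1-n}$. Conversely, an LM version of the Newton–Jarratt method, with the parameter rule of Zhao and Fan, attains R-order $\sqrt6$ per pair under the local error bound condition, provided the third derivative is Lipschitz continuous.

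**Keywords** Levenberg–Marquardt method · Nonlinear equations · Local error bound · Optimal order of convergence · Methods with memory

## 1 Introduction

This paper concerns the nonlinear system

$$F(x)=0,\tag{1.1}$$

where $F:R^n\to R^n$ has a continuous Jacobian $J$. Write $F_k=F(x_k)$, $J_k=J(x_k)$ and $g_k=J_k^TF_k$. The Levenberg–Marquardt (LM) step at $x_k$ is

$$d_k=-(J_k^TJ_k+\lambda_kI)^{-1}g_k.\tag{1.2}$$

Yamashita and Fukushima [14] proved that the choice $\lambda_k=\|F_k\|^2$ gives quadratic convergence under a local error bound, a condition that permits nonisolated solutions (see also [6]). Zhao and Fan [15] kept this rate with $\lambda_k=\mu_k\|F_k\|^2$, where a successful iteration is followed by

$$\mu_{k+1}=\begin{cases}c_0\mu_k,&\text{if }\mu_k\|g_k\|<p_1,\\ \mu_k,&\text{if }p_1\le\mu_k\|g_k\|\le p_2,\\ \max\{c_1\mu_k,m\},&\text{if }\mu_k\|g_k\|>p_2.\end{cases}\tag{1.3}$$

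Rules of this type were used for random models in [1].

In most of the tests in [15], three different parameter rules need almost the same numbers of evaluations, with one Jacobian for each function value. This leads us to ask how much any redesign could gain from that budget. Suppose that evaluations of $F$ and $J$ alternate, and that the method is otherwise unrestricted. What is the best order of convergence per pair of evaluations?

For one scalar equation, with $F$ and $J$ evaluated together, interpolation of earlier data gives orders approaching 3 [10]. Brent, Winograd and Wolfe [2] showed that 3 cannot be exceeded. Kung and Traub [9] studied scalar methods without memory. For systems, Woźniakowski [13] proved maximality results for stationary methods that evaluate $F$ and its derivatives at the iterates.

These results do not cover systems in which $F$ and $J$ are evaluated at different points, and that freedom matters. At a nonsingular zero, the method of King [8] and Werner [12] has order $1+\sqrt2$ per pair in every dimension. Jarratt's method [7], extended by one step by Cordero, Hueso, Martínez and Torregrosa [3], has order 6 for two pairs. Other constructions, such as the cubic LM method [5] and the methods with memory in [4], use further function values. To our knowledge, the optimal order was not known, and no order above 2 per pair had been established under the local error bound.

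In this paper, we show that the optimal order, uniformly in the dimension, is $\sqrt6$. The main result is the upper bound. For $n\ge3$, every alternating method has order at most

$$t_n=\sqrt6+9\cdot6^{(3-n)/4}\tag{1.4}$$

on almost every member of a fixed random family of entire maps with a nonsingular zero. For example, $t_{30}<2.4496$, while $\sqrt6>2.4494$. So in high dimension, neither memory nor randomization nor extra smoothness can noticeably improve on [3]. We also show that $\sqrt6$ can be attained without nonsingularity. An LM algorithm with the rule (1.3) attains it under the local error bound condition, if the third derivative of $F$ is Lipschitz continuous.

Section 2 gives the algorithm and its global convergence. Its local order is established in Sect. 3. The upper bound is proved in Sect. 4, which does not use the preceding analysis. Section 5 discusses what remains open.

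## 2 The LM Algorithm and Global Convergence

For a matrix $B$, a vector $R$ and $\lambda>0$, put

$$s_\lambda(B,R)=-(B^TB+\lambda I)^{-1}B^TR.$$

This vector minimizes $\|R+Bs\|^2+\lambda\|s\|^2$. In particular,

$$\|R+Bs_\lambda(B,R)\|\le\|R\|.\tag{2.1}$$

**Algorithm 2.1** (*An LM algorithm with alternating evaluations*)

Step 1. Choose $x_0\in R^n$, $\mu_0\ge m>0$, $0<p_0<p_1<p_2<1$ and $0<c_1<1<c_0$. Evaluate $J_0$ and then $F_0$. Set $k:=0$.

Step 2. If $g_k=0$, stop. Otherwise set $\lambda_k=\mu_k\|F_k\|^2$, $d_k=s_{\lambda_k}(J_k,F_k)$ and $y_k=x_k+d_k$.

Step 3. Evaluate $\tilde J_k=J(x_k+\frac23d_k)$, and set

$$B_k=\tfrac32\tilde J_k-\tfrac12J_k,\qquad R_k=F_k+\tfrac14(J_k+3\tilde J_k)d_k,\qquad w_k=y_k+s_{\lambda_k}(B_k,R_k).$$

Step 4. Evaluate $F(w_k)$, and set $v_k=w_k+s_{\lambda_k}(B_k,F(w_k))$.

Step 5. Evaluate $J(v_k)$ and then $F(v_k)$. Let $r_k=Ared_k/Pred_k$, where

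$$Ared_k=\|F_k\|^2-\|F(v_k)\|^2,\qquad Pred_k=\|F_k\|^2-\|F_k+J_kd_k\|^2.$$

If $r_k\ge p_0$, set $x_{k+1}=v_k$ and apply (1.3). Otherwise set $x_{k+1}=x_k$ and $\mu_{k+1}=c_0\mu_k$. Increase $k$ by one and return to Step 2.

Each iteration uses two pairs of evaluations. With $\lambda_k=0$ and nonsingular matrices, Steps 2–4 reduce to the method of [3].

**Assumption 2.1** There is $L>0$ such that $\|J(x)\|\le L$ and $\|J(x)-J(y)\|\le L\|x-y\|$ for all $x,y\in R^n$.

Let $\sigma_k=\|d_k\|+\|w_k-y_k\|+\|v_k-w_k\|$. The letter $C$ denotes positive constants that do not depend on $k$.

**Lemma 2.1** *Suppose that the bounds of Assumption 2.1 hold on a convex set containing $x_k,y_k,w_k,v_k$. Then*

$$Pred_k\ge\frac{\|g_k\|^2}{L^2+\lambda_k},\qquad Ared_k\ge Pred_k-12L\|F_k\|\sigma_k^2-36L^2\sigma_k^4.\tag{2.2}$$

*If $\lambda_k\ge\underline\lambda>0$, then $\sigma_k\le C\|F_k\|/\lambda_k$, where $C$ depends only on $L$ and $\underline\lambda$.*

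*Proof* The first inequality follows from

$$Pred_k=g_k^T(J_k^TJ_k+\lambda_kI)^{-1}g_k+\lambda_k\|d_k\|^2.$$

The Lipschitz continuity of $J$ gives

$$\|R_k-F_k-J_kd_k\|\le\tfrac12L\sigma_k^2,\qquad\|F(y_k)-R_k\|\le L\sigma_k^2.$$

It also gives $\|B_k-J(u)\|\le2L\sigma_k$ for $u$ in the convex hull of the four points. Applying (2.1) in Steps 3 and 4, we obtain

$$\|F(v_k)\|\le\|F(w_k)\|+2L\sigma_k^2\le\|R_k\|+5L\sigma_k^2\le\|F_k+J_kd_k\|+6L\sigma_k^2.$$

Squaring proves the second inequality.

For the last claim, apply $\|s_\lambda(B,R)\|\le\|B\|\|R\|/\lambda$ to the three steps in turn. Here $\|B_k\|\le2L$, $\|R_k\|\le\|F_k\|+L\|d_k\|$ and $\|F(w_k)\|\le\|F_k\|+L\|w_k-x_k\|$. □

The next proof follows the pattern of [15, Sect. 2].

**Theorem 2.1** *If Assumption 2.1 holds and Algorithm 2.1 does not stop, then $\|J_k^TF_k\|\to0$.*

*Proof* Fix $\tau>0$ and let $K=\{k:\|g_k\|\ge\tau\}$. For $k\in K$ we have $\tau/L\le\|F_k\|\le\|F_0\|$ and $\mu_k\ge m$. So Lemma 2.1 gives

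$$\sigma_k\le C/\mu_k,\qquad Pred_k\ge1/(C\mu_k),\qquad r_k\ge1-C/\mu_k.\tag{2.3}$$

Suppose that $K$ contains all large $k$. If $k\in K$ and $\mu_k$ is large enough, then the iteration succeeds and (1.3) does not increase $\mu_k$. Hence $\{\mu_k\}$ is bounded, and infinitely many iterations succeed. By (2.3), each of them with large index lowers $\|F\|^2$ by at least a fixed amount. This is impossible, so infinitely many indices lie outside $K$.

By (2.3), every $k\in K$ satisfies $\|x_{k+1}-x_k\|\le C(\|F_k\|^2-\|F_{k+1}\|^2)$. Suppose that $\|g_k\|\ge2\tau$, and let $l>k$ be the first later index outside $K$. Then

$$\tau\le\|g_k-g_l\|\le(L\|F_0\|+L^2)\|x_k-x_l\|\le C(\|F_k\|^2-\|F_l\|^2).$$

Since $\{\|F_k\|\}$ converges, this happens for only finitely many $k$. □

## 3 Local Convergence

Let $X^*$ be the solution set of (1.1), and let $N(x^*,b)$ be the closed ball of radius $b$ about $x^*\in X^*$. Assumption 2.1 is not needed in this section.

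**Assumption 3.1** There are $b,c>0$ such that

(a) $\|F(x)\|\ge c\,\mathrm{dist}(x,X^*)$ for all $x\in N(x^*,b)$;

(b) $F$ has a Lipschitz continuous third derivative on $N(x^*,b)$.

We write $e_k=\mathrm{dist}(x_k,X^*)$.

### 3.1 Some Properties

We first estimate an LM step computed from inexact data.

**Lemma 3.1** *Let Assumption 3.1 hold, and let $u\in N(x^*,b/4)$ and $\epsilon=\mathrm{dist}(u,X^*)$. Suppose that $\|B-J(u)\|\le\beta\le1$ and $\|R-F(u)\|\le\delta$. Put $\omega=\delta+\beta\epsilon+\epsilon^2$ and $s=s_\lambda(B,R)$. Then*

$$\|s\|\le\epsilon+C\omega/\sqrt\lambda.\tag{3.1}$$

*If $u+s\in N(x^*,b)$, then also*

$$\mathrm{dist}(u+s,X^*)\le C(\lambda\epsilon+\omega+\beta\|s\|+\|s\|^2).\tag{3.2}$$

*Proof* Let $\bar u\in X^*$ be nearest to $u$, and let $q=u-\bar u$. Then $\|R-Bq\|\le C\omega$. This gives (3.1), because

$$\|(B^TB+\lambda I)^{-1}B^TB\|\le1,\qquad\|(B^TB+\lambda I)^{-1}B^T\|\le\frac1{2\sqrt\lambda}.$$

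For $a\in R^n$ and small $t>0$,

$$c(\epsilon-\|q-ta\|)\le c\,\mathrm{dist}(\bar u+ta,X^*)\le\|F(\bar u+ta)\|.$$

Dividing by $t$ and letting $t\to0$, we get $c\,q^Ta\le\epsilon\|J(\bar u)a\|$, which is trivial if $\epsilon=0$. Therefore $q=J(\bar u)^T\zeta$ for some $\zeta$ with $\|\zeta\|\le\epsilon/c$. It follows that $\|R-BB^T\zeta\|\le C\omega$, and so

$$\|R+Bs\|=\|\lambda(BB^T+\lambda I)^{-1}R\|\le\lambda\epsilon/c+C\omega.$$

Finally, $\|F(u+s)\|\le\|R+Bs\|+\delta+\beta\|s\|+C\|s\|^2$, and the error bound yields (3.2). □

The quadrature rule $\int_0^1f\approx\frac14f(0)+\frac34f(\frac23)$ is exact for quadratics. The extrapolation $f(1)\approx\frac32f(\frac23)-\frac12f(0)$ is exact for affine functions. Thus, when $x_k,y_k\in N(x^*,b)$,

$$\|R_k-F(y_k)\|\le C\|d_k\|^4,\qquad\|B_k-J(y_k)\|\le C\|d_k\|^2.\tag{3.3}$$

**Lemma 3.2** *Under Assumption 3.1, there is $b_0>0$ with the following property. If $x_k\in N(x^*,b_0)\setminus X^*$, then $\|g_k\|\ge c^2e_k/2$, the iteration is successful for every $\mu_k\ge m$, and*

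$$\sigma_k\le\frac{Ce_k}{1+\lambda_k},\qquad\|F_k\|-\|F_{k+1}\|\ge\frac{e_k}{C(1+\lambda_k)}.\tag{3.4}$$

*Proof* Let $\bar x_k\in X^*$ be nearest to $x_k$. For small $b_0$,

$$g_k^T(x_k-\bar x_k)\ge\|F_k\|^2-C\|F_k\|e_k^2\ge\tfrac12c^2e_k^2,$$

which gives the bound on $\|g_k\|$.

We have $\lambda_k\ge mc^2e_k^2$. Apply (3.1) successively at $x_k$, $y_k$ and $w_k$, using (3.3). Each time $\epsilon\le Ce_k$, $\beta\le Ce_k$ and $\omega\le Ce_k^2$. So each step has length at most $Ce_k$, and for small $b_0$ all the points stay in $N(x^*,b/4)$. When $\lambda_k\ge1$, Lemma 2.1 also gives $\sigma_k\le Ce_k/\lambda_k$. This proves the first inequality in (3.4).

Now (2.2) gives $Pred_k\ge e_k^2/(C(1+\lambda_k))$ and $r_k\ge1-Ce_k\ge p_0$. The second inequality follows from $\|F_k\|-\|F_{k+1}\|\ge p_0Pred_k/(2\|F_k\|)$. □

### 3.2 Convergence Order

**Theorem 3.1** *Let Assumption 3.1 hold, and suppose that some iterate of Algorithm 2.1 is sufficiently close to $x^*$. Then either the algorithm stops at a solution, or $\{x_k\}$ converges to some $x_\infty\in X^*$ and there is $\gamma>0$ such that*

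$$\|x_k-x_\infty\|\le\exp(-\gamma\,6^k)\quad\text{for all large }k.$$

*Thus the R-order is at least $\sqrt6$ per pair of evaluations.*

*Proof* By (3.4), $\|x_{k+1}-x_k\|\le C(\|F_k\|-\|F_{k+1}\|)$ while $x_k\in N(x^*,b_0)$. Hence a sequence that comes close enough to $x^*$ stays in this ball and converges, with

$$\|x_k-x_\infty\|\le C\|F_k\|\le Ce_k.\tag{3.5}$$

From then on all iterations are successful. So $\mu_k$ increases only when $\mu_k\|g_k\|<p_1$. Since $\|F_{k+1}\|\le\|F_k\|\le C\|g_k\|$, we get

$$\mu_{k+1}\|F_{k+1}\|\le\max\{\mu_k\|F_k\|,C\}.$$

Consequently,

$$mc^2e_k^2\le\lambda_k\le Ce_k,\tag{3.6}$$

where constants may now depend on the run. In particular $\{\lambda_k\}$ is bounded, and (3.4) gives $e_k\to0$.

We apply Lemma 3.1 three more times, using (3.3) and (3.6).

At $x_k$ we have $\beta=\delta=0$, so $\mathrm{dist}(y_k,X^*)\le Ce_k^2$.

At $y_k$ we have $\epsilon,\beta\le Ce_k^2$ and $\omega\le Ce_k^4$. Hence $\|w_k-y_k\|\le Ce_k^2$ and $\mathrm{dist}(w_k,X^*)\le C\lambda_ke_k^2$.

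At $w_k$ we have $\delta=0$, $\beta\le Ce_k^2$ and $\omega\le Ce_k^2\epsilon$. Hence $\|v_k-w_k\|\le C\epsilon$ and

$$e_{k+1}\le C\lambda_k\,\mathrm{dist}(w_k,X^*)\le C\lambda_k^2e_k^2.\tag{3.7}$$

Put $a_k=-\log e_k$. By (3.6) and (3.7), $e_{k+1}\le Ce_k^4$, so $a_k$ grows exponentially. Since $\mu_k\le\mu_0c_0^k$, (3.7) also gives $a_{k+1}\ge6a_k-Ck$ for large $k$. Thus, for a sufficiently large $K$ and all $k\ge K$,

$$6^{-k}a_k\ge6^{-K}(a_K-CK)>0.$$

Together with (3.5), this proves the theorem. □

*Remark 3.1* The exponent 2 in $\lambda_k=\mu_k\|F_k\|^2$ matters. With $\lambda_k$ of the size of $\|F_k\|$, (3.7) gives only order four, which is the order of two ordinary LM steps.

## 4 Optimality of the Order

An *alternating method* chooses points $z_1,z_2,\ldots\in R^n$. It receives $F(z_i)$ for odd $i$ and $J(z_i)$ for even $i$. After $2k$ answers it reports an approximation $\hat x_k$. Each point and each approximation may be any Borel function of the starting point, the answers received so far, and a random seed independent of $F$. A method that begins with a Jacobian, such as Algorithm 2.1, is included by adding one unused function value.

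We test all methods on the same random map

$$F(x)=x+G(x),\qquad G(x)=\sum_\alpha\xi_\alpha\frac{x^\alpha}{|\alpha|!}.\tag{4.1}$$

Here $\alpha$ runs over all multi-indices, and the $\xi_\alpha$ are independent standard Gaussian vectors in $R^n$. Almost surely $F$ is entire.

Let $\Omega$ be the event that $\|G\|\le\frac12$ and $\|G'\|\le\frac12$ on the closed unit ball. It has positive probability: a far tail of the series is small with positive probability, and so, independently, are the finitely many remaining terms. On $\Omega$, the contraction principle shows that $F$ has exactly one zero $x^*$ in the ball. It satisfies $\|x^*\|\le\frac12$ and $\|J(x^*)-I\|\le\frac12$.

### 4.1 Some Properties

As in [2], we look for perturbations of $F$ that the evaluations cannot detect.

For a real polynomial $p$ on $R^n$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. Call $p$ *normalized* if $p(x^*)=1$, and put

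$$\mathrm{cost}(p)=\log\|p\|_1.$$

Normalized polynomials have nonnegative cost, and $\mathrm{cost}(pq)\le\mathrm{cost}(p)+\mathrm{cost}(q)$. For finite sets $X,Z\subset R^n$, define

$$\mathcal I(Z)=\{p:p=0\text{ on }Z\},\qquad\mathcal A(X,Z)=\{p:p=0\text{ on }X,\ \nabla p=0\text{ on }Z\}.$$

Let $X_i$ and $Z_i$ be the sets of points at which $F$ and $J$, respectively, are evaluated in the first $i$ evaluations. Write $\mathcal A_i=\mathcal A(X_i,Z_i)$. Adding a member of $\mathcal A_i$ to any component of $F$ leaves the first $i$ answers unchanged.

If an affine hyperplane $H$ has distance $\Delta>0$ from $x^*$, let $\ell_H$ be the normalized affine polynomial that vanishes on $H$. Then

$$1/\Delta\le\|\ell_H\|_1\le1+(\sqrt n+1)/\Delta.\tag{4.2}$$

The first lemma says that an undetected perturbation of low cost prevents the method from locating $x^*$ accurately in any direction.

**Lemma 4.1** *Fix a method, its starting point and its seed. For each $i\ge0$, let $H_{i+1}$ be a hyperplane that is a Borel function of the first $i$ answers. Almost surely on $\Omega$, there is a finite $C$ with the following property. For all $i\ge0$, all $D\ge2$ and every normalized $P\in\mathcal A_i$ of degree at most $D$, we have $x^*\notin H_{i+1}$ and*

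$$\mathrm{cost}(\ell_{H_{i+1}})\le\mathrm{cost}(P)+C\big(D\log D+\log(1+i+\mathrm{cost}(P))\big).\tag{4.3}$$

*Proof* Fix $i$ and $D$. Give the space $\mathcal P_D$ of polynomials of degree at most $D$ the inner product in which the $x^\alpha/|\alpha|!$ are orthonormal. Its dimension is at most $N=(D+1)^n$.

Condition on the $\xi_\alpha$ with $|\alpha|>D$. The remaining part of $G$ is a standard Gaussian vector in $\mathcal P_D^n$, and the answers are adaptively chosen affine measurements of it. Given the first $i$ answers, its projection on the common kernel $(\mathcal A_i\cap\mathcal P_D)^n$ is still standard Gaussian. This standard fact follows by conditioning on one scalar measurement at a time (cf. [11]).

Choose an orthonormal basis of $\mathcal A_i\cap\mathcal P_D$ as a Borel function of the answers. Let $p$ be a member of it, and let $\nu$ be a unit normal of $H_{i+1}$. Condition also on all Gaussian coordinates orthogonal to $p\nu$. Then $F=F^t:=F^0+tp\nu$, where $F^0$ is fixed and $t$ is a standard Gaussian scalar.

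Given $\beta,u>0$, call $t$ *bad* if $F^t$ satisfies the conditions defining $\Omega$ and its zero $x^t$ satisfies

$$|p(x^t)|\ge\beta,\qquad\mathrm{dist}(x^t,H_{i+1})\le u.$$

Let $t$ and $t'$ be bad, and let $M$ be the average Jacobian of $F^t$ on the segment from $x^t$ to $x^{t'}$. Then

$$M(x^{t'}-x^t)=F^t(x^{t'})=(t-t')p(x^{t'})\nu.$$

Since $\|M-I\|\le\frac12$, we have $\nu^TM^{-1}\nu\ge\frac12\|M^{-1}\nu\|^2\ge\frac29$. Therefore

$$2u\ge|\nu^T(x^{t'}-x^t)|\ge\tfrac29\beta|t-t'|.$$

So the bad set has diameter at most $9u/\beta$, and probability at most $4u/\beta$.

Now let $j\ge1$ be an integer. A normalized $P\in\mathcal A_i\cap\mathcal P_D$ of cost at most $j$ has norm at most $D!\,e^j$ in $\mathcal P_D$. If such a $P$ exists, the Cauchy–Schwarz inequality shows that some basis element satisfies

$$|p(x^*)|\ge\beta:=(\sqrt N\,D!\,e^j)^{-1}.$$

Take $u=\eta\beta/(N(i+1)^2D^2j^2)$ with $\eta>0$. The probability that $\Omega$ occurs, such a $P$ exists and $\mathrm{dist}(x^*,H_{i+1})\le u$ is at most $4\eta/((i+1)Dj)^2$. The sum over all $i,D,j$ is $O(\eta)$.

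Hence, almost surely on $\Omega$, there is an $\eta>0$ for which none of these events occurs. Taking $j=\lfloor\mathrm{cost}(P)\rfloor+1$ and using (4.2) gives (4.3). □

The second lemma is deterministic. It limits what one function value and one Jacobian can achieve together, wherever they are taken.

**Lemma 4.2** *Let $\|x^*\|\le\frac12$, $X'=X\cup\{x\}$ and $Z'=Z\cup\{z\}$. Let*

$$P\in\mathcal A(X,Z),\qquad q\in\mathcal I(Z),\qquad h\in\mathcal I(X\cup Z),\qquad T\in\mathcal I(X'\cup Z)$$

*be normalized, with $\deg P,\deg q\le D$ and $\deg h,\deg T\le D/2$, where $D\ge2$. Suppose that $\frac32\Gamma\le A\le2\Gamma$ and*

$$\mathrm{cost}(h)\le\Gamma,\qquad\max\{\mathrm{cost}(P),\ \mathrm{cost}(T),\ \mathrm{cost}(q)+\tfrac12\mathrm{cost}(P)\}\le A.$$

*Put $E=C_n\log D$, where $C_n$ is a sufficiently large constant depending only on $n$. Then at least one of the following holds.*

*(i) There is a normalized $q'\in\mathcal I(Z')$ of cost at most $A+E$.*

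*(ii) There is a normalized $P'\in\mathcal A(X',Z')$ of cost at most $2A+E$.*

*(iii) There is a normalized $\tilde P\in\mathcal A(X',Z)$ of cost at most $2\Gamma+E$.*

*(iv) There are normalized $q'\in\mathcal I(Z')$ and $P'\in\mathcal A(X',Z')$ of costs at most $2\Gamma+E$ and $4\Gamma+E$, respectively.*

*Here $\deg q'\le D+1$ and $\deg P',\deg\tilde P\le2D$.*

*Proof* Write $\kappa=h(x)$ and $\tau=h(z)$. We begin with two reductions.

Note that $h^2\in\mathcal A(X,Z)$. If $\kappa=0$, then $\tilde P=h^2$ gives (iii). If $\kappa\ne0$ and $|P(x)-\kappa^2|\ge\kappa^2/2$, then (iii) holds with

$$\tilde P=h^2+\frac{\kappa^2}{P(x)-\kappa^2}(h^2-P).$$

So we may assume that

$$\kappa\ne0,\qquad\tfrac12\kappa^2\le P(x)\le\tfrac32\kappa^2.\tag{4.4}$$

Next suppose that $|P(z)-1|\ge\frac14$. Put $\Delta=\|z-x^*\|$, $v=(z-x^*)/\Delta$ and $f(y)=1-v^T(y-x^*)/\Delta$. Then $f$ is normalized, vanishes at $z$, and satisfies (4.2).

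If $\Delta\ge(2D\|P\|_1^{1/2})^{-1}$, then $q'=fq$ gives (i). Otherwise $\Delta<\frac12$, so the segment from $x^*$ to $z$ lies in the unit ball. Since $\|\partial_vP\|_1\le D\|P\|_1$ and $\|\partial_v^2P\|_1\le D^2\|P\|_1$, Taylor's formula gives

$$\tfrac14\le\Delta|\partial_vP(x^*)|+\tfrac12\Delta^2D^2\|P\|_1\le\Delta|\partial_vP(x^*)|+\tfrac18.$$

The derivative $\partial_vP$ vanishes on $Z$. Thus $q'=f\,\partial_vP/\partial_vP(x^*)$ lies in $\mathcal I(Z')$, and $\|q'\|_1\le8(\sqrt n+2)D\|P\|_1$. Again (i) holds.

So we may also assume that $|P(z)-1|<\frac14$. Define

$$\phi=P\cdot(2P(z)-P).$$

Since $\nabla\phi=2(P(z)-P)\nabla P$, we have

$$\phi\in\mathcal A(X,Z'),\qquad\tfrac12\le\phi(x^*)\le\tfrac32,\qquad\|\phi\|_1\le4e^{2A}.$$

It remains to deal with the value at $x$. We distinguish three cases.

**Case 1** $|\kappa|\le100$. If $\tau=0$, then $q'=h$ gives (i). Otherwise put $\theta=T(z)/\tau$. If $|\theta-1|\ge1/400$, then $q'=h+(T-h)/(1-\theta)$ gives (i).

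If $|\theta-1|<1/400$, let $w=T-\theta h$. It vanishes on $X\cup Z'$, and

$$w(x)=-\theta\kappa,\qquad|w(x^*)|<1/400.$$

By (4.4), $|\phi(x)|\le3\cdot10^4\kappa^2\le4\cdot10^4w(x)^2$. Hence

$$p=\phi-\frac{\phi(x)}{w(x)^2}w^2$$

belongs to $\mathcal A(X',Z')$ and satisfies $p(x^*)\ge\frac14$. Then $P'=p/p(x^*)$ gives (ii).

In the other two cases $|\kappa|>100$, and (4.4) implies

$$-\tfrac94\kappa^4\le\phi(x)\le-\tfrac15\kappa^4.\tag{4.5}$$

**Case 2** $|\kappa|>100$ and $|3\tau-2|\ge\frac12$. The polynomial

$$\psi=\frac{h^2(3\tau-2h)}{3\tau-2}=h^2+\frac{2h^2(1-h)}{3\tau-2}$$

is normalized. Its gradient is a multiple of $h(\tau-h)\nabla h$, so $\psi\in\mathcal A(X,Z')$. Moreover, $\|\psi\|_1\le9e^{3\Gamma}\le9e^{2A}$ and $|\psi(x)|\le5|\kappa|^3$. By (4.5), $|\psi(x)/\phi(x)|\le\frac14$. Hence

$$p=\psi-\frac{\psi(x)}{\phi(x)}\phi$$

belongs to $\mathcal A(X',Z')$ and satisfies $p(x^*)\ge\frac58$. Normalizing gives (ii).

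**Case 3** $|\kappa|>100$ and $\frac12<\tau<\frac56$. The polynomial $q'=h(h-\tau)/(1-\tau)$ is normalized and vanishes on $X\cup Z'$. It satisfies $\|q'\|_1\le12e^{2\Gamma}$ and $|q'(x)|\ge1.98\kappa^2$. By (4.5), the number $-\phi(x)/q'(x)^2$ lies in $[0,1]$. Hence

$$p=\phi-\frac{\phi(x)}{q'(x)^2}(q')^2$$

belongs to $\mathcal A(X',Z')$ and satisfies $p(x^*)\ge\frac12$. Since $2A\le4\Gamma$, normalizing gives (iv). □

### 4.2 Upper Bounds on the Order

We can now prove the main result of the paper.

**Theorem 4.1** *Let $n\ge3$, and let $t_n$ be given by (1.4). Apply any alternating method, from any starting point, to the random map (4.1). Almost surely on $\Omega$, there is a finite $C$ such that*

$$\|\hat x_k-x^*\|\ge\exp(-C\,t_n^k)\quad\text{for all }k\ge0.$$

*Proof* By Fubini's theorem we may fix the seed. For $i\ge1$, choose by a Borel rule a hyperplane $H_i$ containing the last $\min\{i,n\}$ of the points $z_1,\ldots,z_i$. It is determined by the first $i-1$ answers. Choose also a hyperplane through each $\hat x_k$. Fix an outcome in $\Omega$ for which Lemma 4.1 holds for both families.

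Define

$$h_i=1\quad(i\le0),\qquad h_i=\ell_{H_i}h_{i-n}\quad(i\ge1).$$

The induction below shows that $x^*\notin H_i$, so these polynomials exist. For $i\ge1$, $h_i$ is normalized, vanishes at $z_1,\ldots,z_i$, and has degree at most $i$.

Put $\epsilon=6^{(3-n)/4}\le1$, so that $t_n=\sqrt6+9\epsilon$. Let $D_k=2^{k+3}$ and $S_k=S_0t_n^k$. Since $t_n>2$, we can choose $S_0$ so large that both of the following quantities are at most $\epsilon S_k/2$ for every $k$:

- the number $E$ of Lemma 4.2 for $D=D_k$;
- the last term of (4.3), for $i\le2k+1$, $D=2D_k$ and $\mathrm{cost}(P)\le3S_k$.

We claim that for every $k$,

$$\mathrm{cost}(h_i)\le S_k/\sqrt6\quad\text{for all }i\le2k,\tag{4.6}$$

and that there are normalized $P_k\in\mathcal A_{2k}$ and $q_k\in\mathcal I(Z_{2k})$, of degrees at most $D_k$, with

$$\mathrm{cost}(P_k)\le0.71S_k,\qquad\mathrm{cost}(q_k)\le S_k/\sqrt6,\qquad\mathrm{cost}(P_k)+\mathrm{cost}(q_k)\le S_k.\tag{4.7}$$

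For $k=0$, take $P_0=q_0=1$. Assume the claim up to $k$, and write $S=S_k$.

Let $i\in\{2k+1,2k+2\}$. Since $\lceil(i-n)/2\rceil\le k+(3-n)/2$, the earlier instances of (4.6) give $\mathrm{cost}(h_{i-n})\le\epsilon S/2$. By Lemma 4.1,

$$\mathrm{cost}(h_i)\le\mathrm{cost}(P)+\epsilon S\tag{4.8}$$

for every normalized $P\in\mathcal A_{i-1}$ of degree at most $2D_k$ and cost at most $3S$.

Write $T=h_{2k+1}$ and $h'=h_{2k+2}$. By (4.8), $\mathrm{cost}(T)\le\mathrm{cost}(P_k)+\epsilon S$. The product $Tq_k$ belongs to $\mathcal A_{2k+1}$, because $T$ vanishes on $X_{2k+1}$ and both factors vanish on $Z_{2k+1}=Z_{2k}$. Applying (4.8) to it, we obtain

$$\mathrm{cost}(T)\le(0.71+\epsilon)S,\qquad\mathrm{cost}(h')\le(1+2\epsilon)S.\tag{4.9}$$

Now apply Lemma 4.2 to $P_k,q_k,h_{2k},T$, with $x=z_{2k+1}$, $z=z_{2k+2}$, $D=D_k$ and

$$A=(0.71+\epsilon)S,\qquad\Gamma=(1/\sqrt6+\epsilon/2)S.$$

Its hypotheses hold, because $2k+2\le D_k/2$, $\frac32\Gamma\le A\le2\Gamma$, and (4.7) gives

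$$\mathrm{cost}(q_k)+\tfrac12\mathrm{cost}(P_k)\le\tfrac12(1+1/\sqrt6)S<0.71S.$$

In alternative (iii), we also apply (4.8) to $\tilde P$, which gives $\mathrm{cost}(h')\le(2/\sqrt6+3\epsilon)S$. Define the next polynomials as follows.

| Alternative | $P_{k+1}$ | $q_{k+1}$ | Bound on $\mathrm{cost}(P_{k+1})/S$ | Bound on $\mathrm{cost}(q_{k+1})/S$ |
|---|---|---|---|---|
| (i) | $q'h'$ | $q'$ | $1.71+4\epsilon$ | $0.71+2\epsilon$ |
| (ii) | $P'$ | $h'$ | $1.42+3\epsilon$ | $1+2\epsilon$ |
| (iii) | $(h')^2$ | $h'$ | $4/\sqrt6+6\epsilon$ | $2/\sqrt6+3\epsilon$ |
| (iv) | $P'$ | $q'$ | $4/\sqrt6+3\epsilon$ | $2/\sqrt6+2\epsilon$ |

In each row the polynomials are normalized, belong to the required spaces, and have degree at most $2D_k=D_{k+1}$. The two bounds in each row add up to at most $\sqrt6+9\epsilon=t_n$. Moreover,

$$0.71\,t_n\ge1.73+6\epsilon,\qquad t_n/\sqrt6\ge1+3\epsilon.$$

Together with (4.9), this proves (4.6) and (4.7) for $k+1$.

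Finally, apply Lemma 4.1 to $P_k$ and the hyperplane through $\hat x_k$. By (4.2), $\|\hat x_k-x^*\|\ge\exp(-2S_k)$. □

Say that a method *guarantees order $t$* in dimension $n$ if, for every entire map $F:R^n\to R^n$, every nonsingular zero $x^*$ and every starting point sufficiently close to $x^*$, almost surely

$$\liminf_{k\to\infty}\big(\log^+(1/\|\hat x_k-x^*\|)\big)^{1/k}\ge t.$$

**Corollary 4.1** *For $n\ge3$, the supremum of the orders guaranteed by alternating methods lies in $[\sqrt6,t_n]$. The largest order that can be guaranteed in every dimension is $\sqrt6$.*

*Proof* A nonsingular zero of an entire map satisfies Assumption 3.1. So Algorithm 2.1, reporting its latest iterate, guarantees $\sqrt6$ by Theorem 3.1.

Conversely, fix a method. By Theorem 4.1 and Fubini's theorem, there is a map in $\Omega$ on which its order is almost surely at most $t_n$ from almost every starting point. Such points occur in every neighbourhood of $x^*$. Finally, $t_n\to\sqrt6$. □

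The same technique shows that, in high dimension, a substantial gain over quadratic convergence requires evaluating $F$ and $J$ at different points.

**Theorem 4.2** *Let $n\ge1$, and suppose that an alternating method always takes $z_{2k}=z_{2k-1}$. Then, for the map (4.1) and any starting point, almost surely on $\Omega$,*

$$\limsup_{k\to\infty}\big(\log^+(1/\|\hat x_k-x^*\|)\big)^{1/k}\le\rho_n\le2+2^{1-n},$$

*where $\rho_n$ is the positive root of $t^n=2t^{n-1}+1$.*

*Proof* Let $H_k$ now contain the last $\min\{k,n\}$ of the points $z_1,z_3,\ldots,z_{2k-1}$. It is determined by the first $2k-2$ answers. Put $h_k=\ell_{H_k}h_{k-n}$, with $h_k=1$ for $k\le0$, and let $\gamma_k=\mathrm{cost}(h_k)$. Then $h_k^2\in\mathcal A_{2k}$ has degree at most $2k$. By Lemma 4.1, $h_{k+1}$ exists and

$$\gamma_{k+1}\le2\gamma_k+\gamma_{k+1-n}+C\big((k+2)^2+\log(1+\gamma_k)\big).$$

For $t>\rho_n$ we have $2t^{-1}+t^{-n}<1$. So induction gives $\gamma_k\le S_0t^k$ when $S_0$ is large. Lemma 4.1, applied to $h_k^2$ and a hyperplane through $\hat x_k$, bounds the order by $t$. Finally, $\rho_n=2+\rho_n^{1-n}\le2+2^{1-n}$. □

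For $n=1$ this is the bound 3 of [2]. As $n\to\infty$, it shows that the quadratic order in [15] is optimal among methods that evaluate $F$ and $J$ together.

## 5 Conclusion and Discussion

When function and Jacobian evaluations alternate, the best order that can be guaranteed in all dimensions is $\sqrt6$ per pair. It falls to 2 if the two evaluations of each pair share a point. The upper bounds hold for well-conditioned zeros of entire maps. The order $\sqrt6$ is attained by an LM algorithm with the rule (1.3), under the local error bound condition and Lipschitz continuity of the third derivative.

Two questions remain open. First, for fixed $n$ we have located the optimal order only within an interval of exponentially small length. Some dependence on $n$ is unavoidable, since scalar methods reach orders close to 3. Second, our proof uses alternation. We do not know whether $\sqrt6$ remains optimal when equally many function values and Jacobians may be requested in any order.

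These results concern asymptotic order in exact arithmetic. When a Jacobian costs much more than a function value, methods that reuse it, such as [5], may be more efficient.
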